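\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\mc}{\mathcal}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[1]{\langle #1\rangle}

\title{On tail trends in multi-day totals: relative risk and duration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Floods are often caused by several wet days in a row. Suppose that the probability of a very wet day changes over time by a factor that does not depend on the threshold, as in the relative risk model of de Haan, Klein Tank and Neves. We ask what happens to the probability of a very large $n$-day total when the days are independent. With no regularity assumption on the tail, the trend is shown to be an affine function of the duration $n$ wherever it is defined. For distributions in a domain of attraction, trends at any two durations that are not proportional to those durations force the tail to be convolution equivalent, and the model then holds for every duration. If it holds for single days, the further durations for which it holds form a half-line, possibly empty. Every half-line and every affine function occurs. In particular, extreme days can become more frequent while extreme two-day totals become rarer and the mean stays fixed.
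\end{abstract}

\section{Introduction}

Trends in heavy rainfall are usually estimated from daily amounts, but rivers and reservoirs respond to the total over several days. One would like to know whether a trend model for one duration says anything about another.

Let $X_1(s),X_2(s),\ldots$ be independent non-negative daily amounts with distribution function $F_s$, where $s\in[0,1]$ is time. Write $\ol F_s=1-F_s$. We assume throughout that $F_0$ has no atom at its right endpoint $x^*\le\infty$. De Haan, Klein Tank and Neves \cite{HKN} proposed the model
\begin{equation}\label{Model}
\lim_{x\uparrow x^*}\frac{\ol F_s(x)}{\ol F_0(x)}=e^{cs}.
\end{equation}
They combine it with the domain of attraction condition $F_0\in\mc D_\gamma$: for some $\gamma\in\mathbb R$ and some positive function $g$,
\begin{equation}\label{DOA}
\lim_{x\uparrow x^*}\frac{\ol F_0(x+t\,g(x))}{\ol F_0(x)}=(1+\gamma t)_+^{-1/\gamma},\qquad t\ge0 .
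\end{equation}
One of their arguments for \eqref{Model} is that it does not single out a block length. Indeed the \emph{maximum} over $n$ days satisfies \eqref{Model} with the same $c$. Here we consider the \emph{total} over $n$ days. Put
\begin{equation}\label{Rn}
R_n(x):=\frac{\ol{F_s^{*n}}(x)}{\ol{F_0^{*n}}(x)},\qquad r_n=r_n(s):=\lim_{x\uparrow nx^*}R_n(x).
\end{equation}
We say that $r_n$ \emph{exists} if the limit exists in $(0,\infty)$. If $r_n(s)=e^{c_ns}$ for all $s$, we call $c_n$ the \emph{trend at duration $n$}.

Two mechanisms are familiar. For $\gamma>0$ a large total is due to one large day, and $c_n=c$. For $x^*<\infty$ all $n$ days have to be large, and $c_n=nc$. This leaves the Gumbel domain with infinite endpoint. It contains the gamma, Weibull and lognormal distributions, and also tails whose rate of decay never settles down. One could imagine extreme totals that are produced by two large days, or by a number of large days that varies with the level and is compensated by changes in ordinary days.

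To describe what really happens we need the quantities
\[
m_s(t):=Ee^{tX_1(s)},\qquad \alpha:=\sup\{t\ge0: m_0(t)<\infty\},
\]
with $m_0(\infty):=\infty$. The distribution $F_0$ is \emph{convolution equivalent}, $F_0\in\mc S(\alpha)$, if $m_0(\alpha)<\infty$ and
\begin{equation}\label{Salpha}
\frac{\ol F_0(x+y)}{\ol F_0(x)}\to e^{-\alpha y}\quad(y\in\mathbb R),\qquad
\frac{\ol{F_0^{*2}}(x)}{\ol F_0(x)}\to2m_0(\alpha),\qquad x\to\infty .
\end{equation}
The class $\mc S(0)$ consists of the subexponential distributions. It is classical \cite{CNW,EG,Pakes} that $\mc S(\alpha)$ is closed under asymptotic proportionality of tails, and that its members satisfy
\begin{equation}\label{Npower}
\ol{F_0^{*n}}(x)\sim n\,m_0(\alpha)^{n-1}\,\ol F_0(x).
\end{equation}

Earlier work on convolution tails is reviewed in Appendix \ref{AppEarlier}. The present results differ from it in three respects.
\begin{itemize}
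\item No mechanism behind large totals is assumed. It is deduced from the existence of two relative risks.
\item The distribution $F_s$ may differ from $F_0$ in an arbitrary way at moderate levels. The known converse theorems concern a single distribution.
\item The two durations are arbitrary. Neither has to be one day.
\end{itemize}

Section \ref{SecResults} states the results. Section \ref{SecExamples} shows that all the cases they allow do occur and that condition \eqref{DOA} cannot be omitted. Section \ref{SecProofs} contains the proofs, apart from an inequality that is established in Appendix \ref{AppAux}.

\section{Results}\label{SecResults}

In the three theorems $s$ is fixed, so they apply to any form of time dependence.

\medskip\noindent{\bf (i)} We begin with the value of the relative risk. Condition \eqref{DOA} is not needed for this. Define
\[
\rho:=\frac{m_s(\alpha)}{m_0(\alpha)}\ \text{ if } m_0(\alpha)<\infty,\qquad
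\rho:=\lim_{t\uparrow\alpha}\frac{m_s(t)}{m_0(t)}\ \text{ if } m_0(\alpha)=\infty .
\]

\begin{thm}\label{ThmAffine}
Suppose that $r_d$ exists for some $d\ge1$. Then $\rho$ is well defined in $(0,\infty)$, and for every $n\ge1$
\[
\liminf_{x\uparrow nx^*}R_n(x)\le r_d\,\rho^{\,n-d}\le\limsup_{x\uparrow nx^*}R_n(x).
\]
Hence $r_n=r_d\,\rho^{\,n-d}$ whenever $r_n$ exists. If $\alpha=0$ then $\rho=1$. If $m_0(\alpha)=\infty$ then $r_d=\rho^d$.
\end{thm}

So the points $(n,c_n)$ always lie on a straight line. For instance, $c_1=c$ and $c_2=c_3=2c$ is impossible when $c\ne0$.

\medskip\noindent{\bf (ii)} We turn to existence. The main result concerns the case in which the line does not pass through the origin.

\begin{thm}\label{ThmRigid}
Let $F_0\in\mc D_\gamma$. Suppose that $r_p$ and $r_q$ exist for two durations $1\le p<q$, and that $r_p^{\,q}\ne r_q^{\,p}$. Then $F_0\in\mc S(\alpha)$. If $F_s$ is also in a domain of attraction, then $r_n$ exists for every $n\ge1$.
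\end{thm}

For example, a common non-zero trend in five-day and seven-day totals implies the same trend in daily amounts. When $p=1$ the condition on $F_s$ holds automatically, by \eqref{DOA}. In that case the set of admissible durations can be described completely.

\begin{thm}\label{ThmSet}
Let $F_0\in\mc D_\gamma$ and suppose that $r_1$ exists. Then there is a $d_0\in\{2,3,\ldots,\infty\}$ such that, for $n\ge2$, $r_n$ exists if and only if $n\ge d_0$. If $d_0<\infty$, exactly one of the following holds.
\begin{enumerate}
\item $r_n=r_1^{\,n}$ for all $n\ge d_0$.
\item $F_0\in\mc S(\alpha)$, $d_0=2$, $\rho\ne r_1$, and $r_n=r_1\rho^{\,n-1}$ for all $n$.
\end{enumerate}
Every value of $d_0$ occurs.
\end{thm}

Applying these theorems for each $s$ answers the question for the model of \cite{HKN}.

\begin{cor}\label{Cor}
Assume \eqref{Model} and \eqref{DOA}, and suppose that there is a trend $c_d$ at some duration $d\ge2$. Then there is a trend at every duration $n\ge d$, and
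\begin{equation}\label{Line}
c_n=c+(n-1)\,\frac{c_d-c}{d-1}.
\end{equation}
If $c_d\neq dc$, this holds for all $n\ge1$ and $F_0\in\mc S(\alpha)$. If $c_d\notin\{c,dc\}$, then moreover $0<\alpha<\infty$.
\end{cor}

In particular, let $F_0\in\mc D_\gamma$ be heavy-tailed ($\alpha=0$). Then a non-zero daily trend carries over to some longer duration if and only if $F_0$ is subexponential, and in that case it carries over unchanged to all durations.

\section{Examples}\label{SecExamples}

Write $\delta_b$ for the unit mass at $b$. Examples (iii) and (iv) are verified in Appendix \ref{AppEx}.

\subsection{Four families}

{\bf (i)} \emph{Standard distributions.} Pareto tails, lognormal tails and Weibull tails with shape below one are subexponential, so $c_n=c$. Gamma tails and Weibull tails with shape at least one satisfy $\ol F_0(x-L)=o(\ol{F_0^{*2}}(x))$ for every $L$. For these, \eqref{Blocks} below and Theorem \ref{ThmSet} give $c_n=nc$.

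\medskip\noindent{\bf (ii)} \emph{Every line occurs, even with constant mean.} Let $c$ and $\beta$ be real. The distribution $W$ with tail $e^{-x}(1+x)^{-2}$ lies in $\mc S(1)\cap\mc D_0$. It has mean $\mu_W<1$, and $\int e^x\,dW=2$. Put
\[
F_s=u_sW+v_s\delta_{b_s}+(1-u_s-v_s)\delta_0,\qquad u_s=\tfrac12e^{cs-|c|},\qquad v_s=\frac{1-u_s\mu_W}{b_s},
\]
with $b_s\ge2$. Each $F_s$ has mean one. The number $m_s(1)=1+u_s+v_s(e^{b_s}-1)$ is below $5$ for $b_s=2$ and tends to infinity with $b_s$. So we can arrange that $m_s(1)=5e^{\beta s+|\beta|}$, and \eqref{Npower} gives $c_n=c+(n-1)\beta$. The choice $c=1$, $\beta=-2$ yields $c_1=1$ and $c_2=-1$.

\medskip\noindent{\bf (iii)} \emph{Every half-line occurs.} Let only the frequency of wet days change:
\begin{equation}\label{Wet}
F_s=aF_0+(1-a)\delta_0,\qquad a=e^{cs}<1 .
\end{equation}
Fix $d\ge3$ and put $z_k=2^{2^k}$, $I_k=[z_k,(d-\frac12)z_k]$ and $x_k=(d-\frac34)z_k$. Let $\ol F_0(x)=\exp(-\int_0^xh)$, where $h$ is positive and smooth and, for large $k$ and $x$,
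\begin{itemize}
\item $h(x)\ge x$ on $[z_k-1,z_k]$, and the integral of $h$ over this interval is $z_k^3$;
\item $1\le h(x)\le x$ on $I_k$, and $h=1$ on $[x_k/(d-1),x_k]$;
\item $h(x)=x$ elsewhere.
\end{itemize}
The function $1/h$ has to change by at most $1$ over distances of order $z_k$, and by $O(1/z_k)$ over distances of order one. So we can achieve $(1/h)'\to0$, which is von Mises' condition for $F_0\in\mc D_0$. In this example $d_0=d$. If instead $I_k=[z_k,kz_k]$, $x_k=(k-1)z_k$ and $h=1$ on $[2z_k,x_k]$, then $d_0=\infty$.

\medskip\noindent{\bf (iv)} \emph{Condition \eqref{DOA} is needed.} Let $V$ be the distribution on $[0,\infty)$ with density $K(1+x)^{-2}(1+\cos2\pi x)$. Take $0<\eta\le\frac1{10}$ and a complex number $\omega$ with $|\omega|=\frac14$. By adding atoms at $0,\frac14,\frac12,\frac34$ to $\eta V$ we obtain a probability measure $V_{\eta,\omega}$ with $\int e^{2\pi ix}\,dV_{\eta,\omega}=\omega$. Let $F_0(dx)$ be proportional to $e^{-x}V_{\eta,\omega}(dx)$. Define $F_s$ in the same way from $\eta'\ne\eta$ and $\omega'=\omega e^{2\pi i/l}$, where $l\ge1$ is an integer.

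Then $r_n$ exists if and only if $n\equiv1\pmod l$, and in that case $r_n=(\eta'/\eta)\rho^n$. Yet $F_0\notin\mc S(\alpha)$. So Theorems \ref{ThmRigid} and \ref{ThmSet} both fail without \eqref{DOA}, the former already for $p=1$, $q=2$.

\subsection{Discussion}

The largest estimate in \cite{HKN} is $\hat c=1$, at Eelde, for the period 1918--2007. For three-day totals this corresponds to a limiting relative risk of $e\approx2.7$ under a subexponential tail, and of $e^3\approx20$ under a gamma tail. By Corollary \ref{Cor}, any other trend requires a convolution equivalent tail with $\alpha>0$. Ordinary days then enter through $m_s(\alpha)$, so the trend in totals cannot be recovered from the largest daily observations alone.

These are statements about limits, and they assume independent days. The relation $c_1-2c_2+c_3=0$ needs nothing beyond the existence of the three trends, so a violation would count against the assumption of independent, identically distributed days. We do not know whether \eqref{DOA} can be dropped from Theorem \ref{ThmRigid} when $\alpha=0$.

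\section{Proofs}\label{SecProofs}

Write $F=F_0$, $G=F_s$, $m=m_0$ and $\tilde m=m_s$. Products and powers of measures are convolutions. For a finite signed measure $\mu$ on $[0,\infty)$ put
\[
\ol\mu(x)=\mu(x,\infty)\quad(x\in\mathbb R),\qquad \hat\mu(\theta)=\int e^{\theta v}\mu(dv),\qquad (f*\mu)(y)=\int f(y-v)\,\mu(dv).
\]
Let $T_n=\ol{F^n}$ for $n\ge0$. An inequality between tails that holds on all of $\mathbb R$ survives convolution with a positive measure. Also
\begin{equation}\label{Shift}
T_{n+1}(x)\ge\ol F(t)\,T_n(x-t).
\end{equation}

Suppose that $r_p$ exists. Then $G$ has endpoint $x^*$, and $\tilde m(t)$ is finite exactly when $m(t)$ is. Furthermore, for $l\ge1$ and $\eps>0$ there are $L<px^*$ and $C$ such that for all $x$
\begin{equation}\label{Blocks}
\bigl|\ol{G^{pl}}(x)-r_p^{\,l}\,T_{pl}(x)\bigr|\le\eps\,T_{pl}(x)+C\,T_{pl-p}(x-L).
\end{equation}
To see this, split the days into $l$ blocks of length $p$. For $L$ near $px^*$, the ratio of the tails of the restrictions of $G^p$ and $F^p$ to $(L,\infty)$ is uniformly close to $r_p$. This handles the event that all block totals exceed $L$. The complementary event contributes at most a constant times $T_{pl-p}(x-L)$ under either law.

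\subsubsection*{Proof of Theorem \ref{ThmAffine}}

If $w$ is continuous and non-decreasing with $w(0)=0$, then
\begin{equation}\label{Average}
\int w\,dF^n=\int T_n\,dw,\qquad \int w\,dG^n=\int R_nT_n\,dw .
\end{equation}
So the ratio of these two integrals is a weighted average of $R_n$.

First let $m(\alpha)=\infty$. Take $w(x)=e^{tx}-1$ and let $t\uparrow\alpha$. For $x_0<nx^*$ the interval $[0,x_0]$ contributes at most $e^{tx_0}=o(m(t)^n)$ to either integral on the right. Hence all limit points of $(\tilde m(t)/m(t))^n$ lie between $\liminf R_n$ and $\limsup R_n$. The case $n=d$ shows that $\rho$ exists and that $\rho^d=r_d$. The assertion for general $n$ follows.

Now let $m(\alpha)<\infty$, so that $x^*=\infty$. For $\eps>0$ take
\[
w(x)=e^{\alpha x}\bigl(e^{\eps\min(x,t)}-1\bigr),\qquad \Delta_F=\int w\,dF,\qquad \Delta_G=\int w\,dG .
\]
As $t$ runs through $[0,\infty)$, the sum $\Delta_F+\Delta_G$ increases continuously from $0$ to $\infty$. Choose $t$ so that it equals $\sqrt\eps$, and let $\eps\downarrow0$. Note that $w=O(\eps)$ on bounded sets.

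The function $e^{\alpha x}+w(x)$ is submultiplicative, which gives the upper bound below. For the lower bound use $w(x+v)\ge w(x)e^{\alpha v}$ on the event that exactly one day exceeds a fixed $L$:
\[
n\Bigl(\int_{[0,L]}e^{\alpha v}F(dv)\Bigr)^{n-1}\bigl(\Delta_F-O(\eps)\bigr)\le\int w\,dF^n\le(m(\alpha)+\Delta_F)^n-m(\alpha)^n .
\]
Since $L$ is arbitrary, $\int w\,dF^n=n\,m(\alpha)^{n-1}\Delta_F+o(\sqrt\eps)$, and likewise for $G$. Bounded sets contribute $o(\sqrt\eps)$ in \eqref{Average}. For $n=d$ we therefore get
\[
\tilde m(\alpha)^{d-1}\Delta_G=r_d\,m(\alpha)^{d-1}\Delta_F+o(\sqrt\eps).
\]
Thus $\Delta_F$ is of exact order $\sqrt\eps$ and $\Delta_G/\Delta_F\to r_d\rho^{1-d}$. For general $n$ the weighted average of $R_n$ tends to $r_d\rho^{n-d}$, while the weight escapes to infinity.\hfill$\Box$

\subsubsection*{Limits along sequences of levels}

The remaining proofs decompose a large total according to its number of large days. Assume $x^*=\infty$ and fix an integer $N\ge2$. Given a sequence $x_k\to\infty$, write
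\[
\pr\sigma(y):=\lim_{k\to\infty}\frac{\ol\sigma(x_k+y)}{T_N(x_k)}
\]
when the limit exists. Let $B_L$ be the restriction of $F$ to $(L,\infty)$. Call the sequence \emph{regular} if $\pr{F^n}(y)$ and $\pr{B_L^n}(y)$ exist in $[0,\infty]$ for all real $y$ and all positive integers $n,L$. By Helly's theorem every sequence has a regular subsequence. For a regular sequence put
\[
\tau_n:=\pr{F^n},\qquad f_j:=\lim_{L\to\infty}\pr{B_L^j}\le\tau_j .
\]
We have $\tau_0=0$, and $\tau_j*F^{n-j}\le\tau_n$ by Fatou's lemma. If $\tau_n$ is finite at one point, then by \eqref{Shift} all $\tau_j$ with $j<n$ are finite everywhere.

\begin{lem}\label{LemProfile}
Suppose that $\tau_n(y)<\infty$.
\begin{enumerate}
\item $\tau_n(y)=\sum_{j=1}^n\binom nj(f_j*F^{n-j})(y)$.
\item Let $1\le l\le n$. Let $\mu,\sigma$ be signed measures with $\ol{|\mu|}=O(T_l)$, $\ol\mu=o(T_l)$ and $\ol{|\sigma|}\le CT_{n-l}$, and suppose that $\pr\sigma$ exists on $\mathbb R$. Then $\pr{\mu\sigma}(y)=(\pr\sigma*\mu)(y)$.
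\item If $F\in\mc D_\gamma$, then for $1\le j<n$ there is a finite positive measure $\phi_j$ on $[0,\infty)$ such that $f_j(v)=\int e^{-\theta v}\phi_j(d\theta)$ for all real $v$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Expand $F^n=(B_L+(F-B_L))^n$ and let $k\to\infty$, using bounded convergence. Then let $L\to\infty$. Dominated convergence applies because $\tau_j*F^{n-j}(y)<\infty$.

2. We have
\[
\ol{\mu\sigma}(x)=\int_{[0,L]}\ol\sigma(x-v)\,\mu(dv)+\int\ol\mu\bigl(\max(L,x-v)\bigr)\,\sigma(dv).
\]
The last term is at most $\eps_LT_n(x)$ in absolute value, where $\eps_L\to0$ as $L\to\infty$. Take $x=x_k+y$, divide by $T_N(x_k)$, and let first $k$ and then $L$ tend to infinity. The limiting integral converges absolutely, since $(\tau_{n-l}*|\mu|)(y)\le C'\tau_n(y)$.

3. Fix $\Delta>0$ and $i\ge1$, and put $\nabla f(x)=f(x)-f(x+\Delta)$. As $x^*=\infty$, either $\gamma=0$, or $\gamma>0$ and $g(x)\to\infty$. The convergence in \eqref{DOA} is uniform in $t\ge0$, by monotonicity. In both cases
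\[
\nabla^i\ol F(x)=\bigl\{(1-e^{-\Delta/g(x)})^i+o(1)\bigr\}\ol F(x).
\]
Hence $\nabla^i\ol{B_L}(x)\ge-\eps_L\ol F(x)-2^i\ol F(L)1_{\{x<L\}}$ for all real $x$, with $\eps_L\to0$. Convolving with $B_L^{j-1}$ and passing to the limit gives
\[
\nabla^i\pr{B_L^j}(v)\ge-\eps_L\tau_j(v)-2^i\,\ol F(L)\,\tau_{j-1}(v-L).
\]
Now $\ol F(L)\tau_{j-1}(v-L)\le\int_{(L,\infty)}\tau_{j-1}(v-t)F(dt)\to0$ as $L\to\infty$. So $\nabla^if_j\ge0$ for all $i$ and $\Delta$. By Bernstein's theorem \cite[Chapter IV]{Widder}, a finite non-negative function on $\mathbb R$ with this property is the Laplace transform of a positive measure on $[0,\infty)$.
\end{proof}

It is convenient to let a formal variable $u$ count the large days. For a polynomial $P=\sum_{j\ge0}P_j(\theta)u^j$ define the signed measure
\[
\Lambda[P](d\theta):=\sum_{j\ge1}P_j(\theta)\,\phi_j(d\theta).
\]
Let $F\in\mc D_\gamma$ and let $\mu$ be as in part 2. Lemma \ref{LemProfile}, induction on $i$ and Fubini's theorem give
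\begin{equation}\label{Symbol}
\pr{F^n\mu^i}(y)=\int e^{-\theta y}\,\Lambda\bigl[(m+u)^n\hat\mu^{\,i}\bigr](d\theta)
\end{equation}
whenever $\tau_{n+1}(y)$ and $\tau_{n+il}(y)$ are finite. All terms converge absolutely. In particular $m(\theta)<\infty$ almost everywhere for the measures $\phi_j$ involved, so they are carried by $[0,\alpha]$.

We also need the signs of certain coefficients.

\begin{lem}\label{LemSigns}
Let $1\le p<q$, $N=pq$ and $0<b\ne1$. In the polynomial
\[
\bigl\{1+b((1+u)^p-1)\bigr\}^q-\bigl\{1+b((1+u)^q-1)\bigr\}^p
\]
the coefficient of $u$ vanishes, and the coefficients of $u^2,\ldots,u^N$ are non-zero and have the same sign.
\end{lem}

\begin{proof}
Cut $\{1,\ldots,N\}$ into blocks of length $p$ and draw $j$ points without replacement. Let $J_p$ be the number of blocks that are hit, and define $J_q$ in the same way. The coefficient of $u^j$ is $\binom Nj(Eb^{J_p}-Eb^{J_q})$. It is zero for $j=1$.

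If $i$ draws have hit $l$ blocks of length $p$, the next draw hits a new block with probability $(N-lp)/(N-i)$. This is at least the corresponding probability for $q$. So the two counts can be coupled in such a way that $J_p\ge J_q$.

Counting first points of blocks gives $EJ_p=\frac Np\sum_{l<p}g_l$, where $g_l$ is the probability that one given point is drawn and $l$ other given points are not. For $j\ge2$ we have $g_0>g_1\ge g_2\ge\cdots$, so $EJ_p>EJ_q$. Hence the coefficient has the sign of $b-1$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{ThmRigid}}

By Theorem \ref{ThmAffine}, $r_p=b\rho^p$ and $r_q=b\rho^q$ for some $b>0$. The hypothesis says that $b\ne1$. By the same theorem $m(\alpha)<\infty$, and so $\alpha<\infty$ and $x^*=\infty$. Take $N=pq$.

\medskip\noindent\emph{Step 1: all long durations have comparable tails.} Apply \eqref{Blocks} to $q$ blocks of length $p$ and to $p$ blocks of length $q$. Since $r_p^{\,q}\ne r_q^{\,p}$, we obtain $T_N(x)\le CT_{N-1}(x-L)$ for some $C,L>0$ and all $x$. Together with \eqref{Shift} this gives
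\[
\ol F(2L)\,T_{N-1}(x-2L)\le C\,T_{N-1}(x-L).
\]
Hence $T_{N-1}(x-L)=O(T_{N-1}(x))$, and so $T_N\le C'T_{N-1}$. Convolving repeatedly with $F$ shows that $T_n=O(T_N)$ for every $n$. Thus all $\tau_n$ are finite for every regular sequence. Fix $C_0$ with $T_{2N}\le C_0T_N$.

\medskip\noindent\emph{Step 2: a recursion.} For $l\in\{p,q\}$ the measure $\mu=G^l-r_lF^l$ satisfies the conditions of Lemma \ref{LemProfile}. Put
\[
A_l=\tilde m^l+r_l\bigl\{(m+u)^l-m^l\bigr\}.
\]
Expand $G^N=(r_lF^l+\mu)^{N/l}$ and use \eqref{Symbol}. It follows that $\pr{F^nG^N}$ is the Laplace transform both of $\Lambda[(m+u)^nA_p^{\,q}]$ and of $\Lambda[(m+u)^nA_q^{\,p}]$. These measures are therefore equal for all $n\ge0$. Write
\[
A_p^{\,q}-A_q^{\,p}=\sum_{j=1}^N\pi_j(\theta)u^j ;
\]
the constant terms cancel. Since $u^i=((m+u)-m)^i$, we get
\begin{equation}\label{Recursion}
\sum_{j=1}^N\pi_j\,\phi_{i+j}=0,\qquad i=0,1,2,\ldots
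\end{equation}
The functions $\pi_j$ are continuous on $[0,\alpha]$ and do not depend on the sequence.

At $\theta=\alpha$ we have $A_l=\tilde m^l\{1+b((1+u/m)^l-1)\}$. By Lemma \ref{LemSigns}, $\pi_1(\alpha)=0$, while $\pi_2(\alpha),\ldots,\pi_N(\alpha)$ are non-zero and have the same sign. Moreover
\[
\pi_1=N\bigl(r_p\,m^{p-1}\tilde m^{N-p}-r_q\,m^{q-1}\tilde m^{N-q}\bigr)
\]
vanishes only where $\tilde m=\rho m$. This cannot happen on an interval: by analyticity it would then hold at $\theta=0$ and near it, giving $\rho=1$, $G=F$ and $b=1$.

\medskip\noindent\emph{Step 3: the share of two large blocks.} Put $\chi=\tau_{2N}-2\tau_N*F^N$. By \eqref{Symbol}, $\tau_N$ and $\chi$ are the Laplace transforms of the positive measures
\[
\phi=\Lambda\bigl[(m+u)^N\bigr],\qquad \psi=\Lambda\bigl[\{(m+u)^N-m^N\}^2\bigr].
\]
Here $\phi$ has mass one and $\psi$ has mass at most $C_0$. We shall show that $\phi=\delta_\alpha$ for every regular sequence. This is trivial if $\alpha=0$, so let $\alpha>0$.

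Choose $\alpha_0\in(0,\alpha)$ such that $\pi_2,\ldots,\pi_N$ have no zero on $I=[\alpha_0,\alpha]$, and put $\kappa_0=|\pi_1/\pi_2|$. On $I$, relation \eqref{Recursion} becomes
\[
\phi_{i+2}+\sum_{j=3}^N\frac{\pi_j}{\pi_2}\,\phi_{i+j}=\kappa_0\,\phi_{i+1}.
\]
The absolute value in $\kappa_0$ is legitimate because every term on the left is a positive measure. It follows that $\phi_j\le\kappa_0^{\,j-1}\phi_1$ on $I$, and then that $\phi_2=\kappa_0(1+O(\kappa_0))\phi_1$. Therefore, on $I$,
\[
\phi=Nm^{N-1}(1+O(\kappa_0))\,\phi_1,\qquad \psi=N^2m^{2N-2}\kappa_0(1+O(\kappa_0))\,\phi_1,
\]
with constants that do not depend on the sequence. Put $\kappa=Nm^{N-1}\kappa_0$. Since $\kappa_0(\alpha)=0$, we can take $\alpha_0$ so close to $\alpha$ that for every regular sequence
\begin{equation}\label{Sandwich}
\tfrac45\,\kappa\,\phi\le\psi\le\tfrac65\,\kappa\,\phi\qquad\text{on }I .
\end{equation}

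\noindent\emph{Step 4: the rate of decay is $\alpha$.} For $M>0$ let $\theta_M$ maximize $\kappa(\theta)e^{M\theta}$ over $I$, and let $K_M$ be the maximum. By Step 2, $\kappa$ takes positive values arbitrarily close to $\alpha$. Hence $\theta_M\to\alpha$ and $K_Me^{-M\alpha_0}\to\infty$ as $M\to\infty$. We claim that for all large $M$
\begin{equation}\label{AlmostDecr}
\sup_{x,y\ge0}\ e^{\theta_My}\,\frac{T_N(x+y)}{T_N(x)}<\infty .
\end{equation}

Suppose that \eqref{AlmostDecr} fails. Lemma \ref{LemHalf} in Appendix \ref{AppAux}, applied to $H=F^N$, provides two sequences, which we may take to be regular. Marking them by $+$ and $-$, we have
\[
\tau_N^+(y)\le e^{-\theta_My}\quad(y\in\mathbb R),\qquad 2\chi^+(-M)\le\chi^-(-M)+3C_0 .
\]
Letting $y\to\pm\infty$ in the first inequality shows that $\phi^+=\delta_{\theta_M}$. By \eqref{Sandwich},
\[
\chi^+(-M)\ge\tfrac45K_M,\qquad \chi^-(-M)\le\tfrac65K_M+C_0e^{M\alpha_0}.
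\]
So $\frac25K_M\le C_0e^{M\alpha_0}+3C_0$, which is false for large $M$. This proves the claim.

By \eqref{AlmostDecr}, every $\phi$ is carried by $[\theta_M,\alpha]$. Letting $M\to\infty$ gives $\phi=\delta_\alpha$.

\medskip\noindent\emph{Step 5: conclusion.} Now $\phi_1,\ldots,\phi_N$ are carried by $\{\alpha\}$. Relation \eqref{Recursion} with $i=0$ forces $\phi_2=\cdots=\phi_N=0$. Hence
\[
\tau_1(y)=\frac{e^{-\alpha y}}{Nm(\alpha)^{N-1}},\qquad \tau_2(0)=2m(\alpha)\,\tau_1(0).
\]
Every sequence has a regular subsequence, so \eqref{Salpha} holds. If $G$ is in a domain of attraction, the roles of $F$ and $G$ can be interchanged, and $G\in\mc S(\alpha)$ as well. Then \eqref{Npower} gives $R_n\sim\rho^{\,n-p}R_p$ for every $n$.\hfill$\Box$

\subsubsection*{Proof of Theorem \ref{ThmSet}}

Put $a=r_1$. If $x^*<\infty$, then \eqref{Blocks} with $p=1$ gives $r_n=a^n$ for all $n$, because its last term vanishes near $nx^*$. So let $x^*=\infty$. If some $r_d$ exists and differs from $a^d$, Theorems \ref{ThmAffine} and \ref{ThmRigid} give case 2. The values of $d_0$ are provided by Section \ref{SecExamples}. It remains to prove that $r_d=a^d$ for some $d\ge2$ implies $r_{d+1}=a^{d+1}$.

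Take $N=d+1$ and a regular sequence. Then $\tau_N(y)\le1$ for $y\ge0$. So \eqref{Symbol} holds for $\mu=G-aF$ whenever $y\ge0$, $n\le d$ and $n+i\le d+1$. Put
\[
\nu=G^d-a^dF^d=\sum_{i=1}^d\binom di a^{d-i}F^{d-i}\mu^i,\qquad
Q=(\tilde m+au)^d-a^d(m+u)^d=\sum_{j=0}^{d-1}Q_ju^j .
\]
On $y\ge0$, the functions $\pr\nu$ and $\pr{\nu F}$ are the Laplace transforms of $\Lambda[Q]$ and $\Lambda[(m+u)Q]$.

On the other hand $\ol\nu=o(T_d)$. So $\pr\nu=0$, and $\pr{\nu F}=\tau_1*\nu$ by part 2 of Lemma \ref{LemProfile}. Since $\hat\nu=Q_0$, we find that $\Lambda[Q]=0$ and $\Lambda[(m+u)Q]=Q_0\phi_1$. That is,
\[
\sum_{j=1}^{d-1}Q_j\,\phi_j=0,\qquad\sum_{j=1}^{d-1}Q_j\,\phi_{j+1}=0 .
\]
Each coefficient $Q_j=\binom dja^j\{\tilde m^{d-j}-(am)^{d-j}\}$ has the sign of $\hat\mu=\tilde m-am$. Hence $\phi_1,\ldots,\phi_d$ are carried by $\{\hat\mu=0\}$. By \eqref{Symbol}, $\pr{F^{N-i}\mu^i}(0)=0$ for $1\le i\le N$. Expanding $G^N=(aF+\mu)^N$ now gives $R_N(x_k)\to a^N$. Every sequence has a regular subsequence, so $r_N=a^N$.\hfill$\Box$

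\appendix
\section{Proofs concerning examples (iii) and (iv)}\label{AppEx}

\underline{Example (iii)}. Here $\alpha=\infty$, so by Theorem \ref{ThmAffine} the only possible limit of $R_n$ is $a^n$. Under \eqref{Wet},
\[
R_n=\sum_{j=0}^n\binom nja^j(1-a)^{n-j}\,\frac{T_j}{T_n}.
\]
Thus $r_n$ exists if and only if $T_{n-1}=o(T_n)$.

Let $2\le n\le d-1$. If the total of $n$ days exceeds $x_k$, one of the days exceeds $x_k/n$. Since $h=1$ on $[x_k/n,x_k]$,
\[
T_n(x_k)\le n\int\ol F\bigl(\max(x_k/n,\,x_k-v)\bigr)F^{n-1}(dv)\le n\,m(1)^{n-1}\,\ol F(x_k).
\]
So $r_n$ does not exist. In the variant with $I_k=[z_k,kz_k]$ the same bound holds for every $n\ge2$ and large $k$, which gives $d_0=\infty$.

In the main example we still have to show that $T_{d-1}=o(T_d)$. For large $L$ let $U$ be the set of $v>L$ such that $[v-1,v]$ meets no $I_k$. On $U$ we have $\ol F(v)\le e^{1-L}\ol F(v-1)$. Applying this at the infimum of $U\cap(t,\infty)$ gives $F(U\cap(t,\infty))\le e^{1-L}\ol F(t-1)$ for all $t$. So the event that some day falls in $U$ contributes to $T_{d-1}(x)$ at most
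\[
d\,e^{1-L}\,T_{d-1}(x-1)\le d\,e^{1-L}\,T_d(x)/\ol F(1).
\]
Otherwise each day is at most $L$ or lies in some $I_k'=[z_k,(d-\frac12)z_k+1]$. Let $k$ be the largest index that occurs; it is large when $x$ is.
\begin{itemize}
\item Exactly one day lies in $I_k'$. This has probability at most $d\,e^{-z_k^3}$. It contributes only if $x<d(z_k-1)$, and then $T_d(x)\ge\ol F(z_k-1)^d=e^{-O(z_k^2)}$.
\item At least two days lie in $I_k'$. This has probability at most $d^2e^{-2z_k^3}$. It contributes only if $x<d^2z_k$, and then $T_d(x)\ge\ol F(d^2z_k)=e^{-z_k^3-O(z_k^2)}$.
\end{itemize}
Summing over the $k$ with $d^2z_k>x$ gives $o(T_d(x))$. Finally let $L\to\infty$.

\medskip\noindent\underline{Example (iv)}. Here $\alpha=1$, and $F$ has a density $O(e^{-x}x^{-2})$ on $(1,\infty)$. The probability that the total exceeds $x$ while two days exceed $L$ is therefore $O(L^{-1}e^{-x}x^{-2})$. Evaluating the contribution of exactly one day above $L$, and letting $L\to\infty$, we obtain
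\[
T_n(x)=nK\eta\,m(1)^n\,e^{-x}x^{-2}\Bigl\{1+\mathrm{Re}\,\frac{\omega^{n-1}e^{-2\pi ix}}{1+2\pi i}+o(1)\Bigr\}.
\]
The same formula holds for $G$ with $\eta'$, $\omega'$ and $\tilde m$. Both periodic factors have mean one, so their ratio converges exactly when $\omega^{n-1}=(\omega')^{n-1}$. The case $n=1$ shows that the first relation in \eqref{Salpha} fails.

\section{Sketch of earlier approaches}\label{AppEarlier}

\textbf{1}. \underline{Trends in extremes}. Model \eqref{Model} rests on the tail equivalence of Resnick \cite{Resnick}. It was extended to arbitrary trend functions by Einmahl, de Haan and Zhou \cite{EHZ}, and to serially dependent data by B\"ucher and Jennessen \cite{BJ}. These papers treat inference at one duration.

\medskip\noindent\textbf{2}. \underline{Direct theorems}. The tail of a sum is well understood when the summands have a subexponential or exponential-like tail; see \cite{CNW,Cline,EG,Pakes}. The conclusions of example (i) are classical, and example (ii) is an application of \eqref{Npower}. In these results the shape of the tail is a hypothesis, whereas in Theorem \ref{ThmRigid} it is the conclusion.

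\medskip\noindent\textbf{3}. \underline{Converse theorems}. The closest earlier result is Theorem 3 of Foss and Korshunov \cite{FK}, which completes work going back to \cite{CNW,Rudin}. It states that if $\ol{F^{*2}}/\ol F$ converges, then the limit is $2m(\alpha)$. Versions for random sums are in \cite{DFK}. That result is the case of Theorem \ref{ThmAffine} with durations $1$ and $2$ and with $F_s$ given by \eqref{Wet}. The idea of integrating tails against a slightly enlarged submultiplicative weight is taken from \cite{Rudin,FK}.

In the same special case, Theorem \ref{ThmRigid} reduces to Conjecture 1 of \cite{FK} restricted to domains of attraction. Their Theorem 7 obtains $F\in\mc S(\alpha)$ under the additional assumption $\liminf\ol F(x-y)/\ol F(x)\ge e^{\alpha y}$. The problem for two general distributions behaves differently. The bulk of $F_s$ enters \eqref{Recursion} through an unknown function $\tilde m$, and by example (iv) the statement is false without \eqref{DOA}. We know of no earlier converse for two distributions and two arbitrary durations, and of no earlier description of the set of durations.

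\medskip\noindent\textbf{4}. \underline{Irregular tails}. Distributions with $\ol{F^{*2}}=O(\ol F)$ are studied in \cite{SW,WY}, and limits of shifted tails along subsequences are a standard tool in that literature. Example (iv) adapts the periodic modulation by which Watanabe \cite{Watanabe} showed that $\mc S(\alpha)$ is not closed under convolution roots.

\section{An auxiliary inequality}\label{AppAux}

Let $Y,Z$ be independent with a common distribution $H$ on $[0,\infty)$. Assume that $T=\ol H$ is positive and that $\ol{H^2}\le C_0T$. Then $T(x-t)T(t)\le C_0T(x)$, that is,
\begin{equation}\label{OL}
T(x-t)\le D_t\,T(x),\qquad D_t:=C_0/T(t),\quad t\ge0 .
\end{equation}
Along a sequence $x_k\to\infty$ for which $\tau(y)=\lim T(x_k+y)/T(x_k)$ and $\lim\ol{H^2}(x_k+y)/T(x_k)$ exist for all $y$, put
\[
\chi(y):=\lim_{L\to\infty}\lim_{k\to\infty}\frac{P\{Y+Z>x_k+y,\ Y>L,\ Z>L\}}{T(x_k)} .
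\]
For large $k$ the numerator equals $\ol{H^2}(x_k+y)-2\int_{[0,L]}T(x_k+y-v)H(dv)$. So this agrees with the function $\chi$ of Step 3.

The lemma below concerns a tail that is unusually flat over a long stretch. If a total at the end of the stretch consists of two large terms, then either term can be lowered to bring the total to the start of the stretch. The two ways of doing so give essentially disjoint events, and this gains a factor two.

\begin{lem}\label{LemHalf}
Let $\theta>0$ with $\hat H(\theta)<\infty$, and suppose that $\sup_{x,y\ge0}e^{\theta y}T(x+y)/T(x)=\infty$. Then there are sequences $z_k\to\infty$ and $x_k\to\infty$, with limit functions $\tau^+,\chi^+$ and $\tau^-,\chi^-$ respectively, such that
\[
\tau^+(y)\le e^{-\theta y}\quad(y\in\mathbb R),\qquad 2\chi^+(-M)\le\chi^-(-M)+3C_0\quad(M>0).
\]
\end{lem}

\begin{proof}
The function $w(v)=e^{\theta v}T(v)$ is positive and lower semicontinuous on $[0,\infty)$, and it tends to zero. Let $b_k$ minimize $w$ over $[0,k]$. Then $b_k\to\infty$ and
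\begin{equation}\label{Ck}
\Gamma_k:=\sup\{w(v')/w(v):\ 0\le v\le v'\le b_k\}\to\infty .
\end{equation}
Choose $x_k\le z_k\le b_k$ with $w(z_k)/w(x_k)\sim\Gamma_k$, and put $h=z_k-x_k$. Then
\begin{equation}\label{Ratio}
T(z_k)\sim\Gamma_ke^{-\theta h}\,T(x_k).
\end{equation}
Since $w$ is bounded, $w(x_k)\to0$, and so $x_k\to\infty$. Since $w(b_k)\le w(x_k)=o(w(z_k))$, inequality \eqref{OL} shows that $b_k-z_k\to\infty$. From \eqref{Ck} and \eqref{OL} we get, for every fixed $t$,
\begin{equation}\label{Peak}
\sup_{x_k-t\le v\le z_k+t}w(v)\le(1+o(1))\,w(z_k).
\end{equation}
Pass to a subsequence along which the limit functions exist. The bound on $\tau^+$ follows from \eqref{Peak}.

Fix $M$ and $L$, and write $x=x_k-M$ and $z=z_k-M$. For $v\ge h$ put
\[
\lambda(v)=\frac{w(v)}{w(v-h)}=e^{\theta h}\frac{T(v)}{T(v-h)} .
\]
By \eqref{OL}, $\lambda(v')\ge\lambda(v)/D_M$ whenever $|v-v'|\le M$. From the event $E=\{Y+Z>z,\ Y>L,\ Z>L\}$ we remove three parts.
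\begin{description}
\item[(a)] $Y+Z>z+M$. This has probability at most $C_0T(z_k)$.
\item[(b)] $Y\le h+L+M$, or the same for $Z$. By \eqref{Peak} this part has probability at most
\[
2\int_{(L,\,h+L+M]}T(z-v)\,H(dv)\le(2+o(1))\,e^{\theta M}\,T(z_k)\int_{(L,\infty)}e^{\theta v}H(dv).
\]
\item[(c)] $Y\le x$ and $\lambda(z-Y)\le\Gamma_k^{2/3}$, or the same for $Z$. Since $T(z-v)=\lambda(z-v)e^{-\theta h}T(x-v)$, this part has probability at most $2\Gamma_k^{2/3}e^{-\theta h}C_0T(x)$. By \eqref{OL} and \eqref{Ratio} that is $o(T(z_k))$.
\end{description}
On the rest of $E$, both $Y$ and $Z$ lie in $(h+L,\,x-L)$, and $|Y-(z-Z)|\le M$. Hence $Y$ belongs to
\[
A=\bigl\{v\in(h+L,\,x-L):\ \min(\lambda(v),\lambda(z-v))>\Gamma_k^{2/3}/D_M\bigr\}.
\]
Let $E_Y=\{Y\in A,\ Y+Z>x\}$ and define $E_Z$ symmetrically. By \eqref{Ck},
\begin{equation}\label{Lower}
P\{Y\in A,\ Y+Z>z\}=\int_AT(z-v)\,H(dv)\le\Gamma_ke^{-\theta h}\,P(E_Y).
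\end{equation}

Both $E_Y$ and $E_Z$ are contained in $\{Y+Z>x,\ Y>L,\ Z>L\}$. Suppose that both occur and that $Y+Z\le x+M$. Then $|(Z+h)-(z-Y)|\le M$, and therefore
\[
\frac{w(Z+h)}{w(Z-h)}=\lambda(Z+h)\,\lambda(Z)>\frac{\Gamma_k^{4/3}}{D_M^3}.
\]
For large $k$ this contradicts \eqref{Ck}, because $0\le Z-h$ and $Z+h\le b_k$. So $E_Y\cap E_Z\subset\{Y+Z>x_k\}$, and
\[
2P(E_Y)=P(E_Y\cup E_Z)+P(E_Y\cap E_Z)\le P\{Y+Z>x,\ Y>L,\ Z>L\}+C_0T(x_k).
\]
Insert this in \eqref{Lower} and add the parts (a)--(c). Divide by $T(z_k)$, use \eqref{Ratio}, and let first $k$ and then $L$ tend to infinity. We obtain $\chi^+(-M)\le\frac12\{\chi^-(-M)+C_0\}+C_0$, as required.
\end{proof}

\end{document}
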